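# Exact Information and Efficient Inference for High-Dimensional GLM-PO2PLS Using Nonlinear PLS Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variable models such as GLM-PO2PLS relate an outcome to the joint part of omic datasets. Their theory keeps the number of features $p$ fixed, although it usually far exceeds the sample size $N$. We determine how much information the data carry when neither loadings nor scores can be estimated consistently. We allow any fixed number of datasets with $N/p$ bounded, Gaussian latent variables of any fixed dimension, and isotropic Gaussian noise with variance of order $\sqrt{N/p}$. The low-dimensional observations, which include the outcome, must have a log-concave likelihood and be linked to all latent variables. After the loadings are removed by invariance, $O(\log(1/\delta))$ components of a nonlinear PLS algorithm are locally sufficient up to an error $\delta$. The model is locally asymptotically normal, with an explicit information matrix, and no signal threshold is needed. For GLM-PO2PLS with one large and one small dataset, generic parameters, and a normal or Bernoulli outcome, we construct an estimator that attains the information bound, and chi-square tests of association.

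**Keywords:** Data integration; PLS methods; Generalized linear models; Local asymptotic normality; Spiked covariance models.

## 1. Introduction

Omic datasets are modeled jointly with an outcome in the hope that each source strengthens the analysis of the others. Gu, el Bouhaddani, Houwing-Duistermaat and Uh [1] built on PO2PLS [2] to propose such a model, GLM-PO2PLS. They proved asymptotic normality of the maximum likelihood estimator for a normal outcome in fixed dimension. They left open the binary case, and the treatment of errors in estimated scores that are used as covariates.

Their Down syndrome study has 450981 CpG sites, 10 glycans and 85 subjects. In such data the number of loadings cannot be regarded as fixed. When latent variances are of order one, the critical noise variance is of order $\sqrt{N/p}$. At this level the errors in the scores do not vanish, and below a threshold the leading principal components are uninformative [3]. The question behind joint modeling is then quantitative. How accurately can the relationships among the omics and the outcome be estimated, and by which method?

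Existing results answer other questions. With strong factors, the scores can asymptotically be treated as observed [4, 5]. At the critical level, detection and recovery thresholds are known for several models with correlated views [6–8]. Approximate message passing gives optimal recovery of scores in multimodal models [9–11], and the latent distribution can be estimated consistently by empirical Bayes [10–12]. These are the works closest to our setting. They do not give limit distributions or efficiency bounds for the parameters. Local asymptotic normality has been shown for a supercritical eigenvalue of a Gaussian F-ratio [13], and limit laws for parametric empirical Bayes estimators have been obtained in mean-field linear regression [14]. We know of no exact information bound for a joint model of omics and an outcome at the critical level.

In this paper, we derive that bound for any fixed number of large datasets and latent components. We assume Gaussian latent variables, isotropic Gaussian noise, and log-concave low-dimensional observations that are linked to every component. The signals may lie above, at or below the spectral threshold, and $p/N$ may diverge at any rate.

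The main step is a sufficiency theorem. After a few PLS-type components have been extracted, the deflated data carry almost no further information about the latent variables. It is remarkable that this holds in total variation, which is the precision needed for $\sqrt N$ inference. The components give an explicit efficient score, so any $\sqrt N$-consistent invariant estimator can be made efficient in one step. We supply such an estimator for GLM-PO2PLS with one large dataset.

Section 2 gives the model, the algorithm and the general theorems. Section 3 applies them to GLM-PO2PLS, and Section 4 discusses their limits. The longer proofs are in the supplementary material.

## 2. Methods

In GLM-PO2PLS, row vectors $x\in\mathbb R^p$ and $y\in\mathbb R^q$ and an outcome $z$ satisfy

$$
\begin{gathered}
x=tW^\top+t_\perp W_\perp^\top+e_x,\qquad y=uC^\top+u_\perp C_\perp^\top+e_y,\qquad u=tB+h,\\
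\operatorname{link}\mathbb E[z\mid t,h]=a_0+ta^\top+hb^\top .
\end{gathered}\tag{1}
$$

The vectors $t,h,t_\perp,u_\perp$ have sizes $r,r,r_x,r_y$. They are independent, centered and normal, with diagonal covariance matrices. The matrix $B$ is diagonal and positive, and each loading matrix has orthonormal columns. The residuals are independent and normal, with covariances $\sigma_e^2I$ and $\sigma_f^2I$. The outcome is normal with $a_0=0$ and residual variance $\sigma_g^2$, or Bernoulli with the logit link.

We work with a more general model and return to (1) in Section 3.

### 2.1. A model for several omic datasets

Each subject has a latent column vector $s\in\mathbb R^k$, split into blocks $s_1,\dots,s_L$, and an observed vector $w$ of fixed dimension. The vector $w$ holds the outcome and any small datasets. The $N$ pairs $(s,w)$ are independent with density $f_\theta$, where $\theta$ ranges over an open subset of a Euclidean space. Let $S=(S_1,\dots,S_L)$ be the $N\times k$ matrix of latent variables. The large datasets, scaled to unit noise variance, are

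$$
X_\ell=\varepsilon_\ell^{-1/2}S_\ell O_\ell^\top+E_\ell,\qquad \varepsilon_\ell=\sqrt{N/p_\ell},\qquad \ell=1,\dots,L. \tag{2}
$$

The unknown loading matrix $O_\ell$ has orthonormal columns. The $N\times p_\ell$ matrices $E_\ell$ have independent standard normal entries. Each $\varepsilon_\ell$ has a limit in $[0,\infty)$.

We assume two conditions.

**(A1)** The vector $s$ is $\mathcal N(0,\Sigma(\theta))$ with $\Sigma\succ0$. The function $\log f_\theta(s,w)$ is finite and twice continuously differentiable in $(\theta,s)$. Locally uniformly in $\theta$, it and its first two $\theta$-derivatives are polynomially bounded, and each moment of $w$ is bounded.

**(A2)** We have $-\nabla_s^2\log f_\theta(w\mid s)\succeq J(\theta)\succeq0$ for a continuous $J$. The kernel of $J$ contains no nonzero subspace that is invariant under $\Sigma$ and under all block projections.

The second part of (A2) is what we mean by $w$ being linked to all latent variables. It puts no lower bound on the size of $\Sigma$ or $J$.

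Write $P_{N,\theta}$ for the law of the data when the $O_\ell$ are independent and uniformly distributed. A statistic is *invariant* if it depends on each $X_\ell$ only through $X_\ell X_\ell^\top$. Its law under $P_{N,\theta}$ equals its law under any fixed loadings.

**Notation.** We write $\operatorname{diag}$ for the block-diagonal part of a matrix, and $\Sigma_0=\operatorname{diag}\Sigma$. The symbol $\varepsilon$ acts as $\varepsilon_\ell$ on block $\ell$, and we drop $\ell$ in formulas that hold block by block. The Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm. The complete-data score is $\varphi=\nabla_\theta\log f_\theta(s,w)$, and $\mathcal I_c=\mathbb E\varphi\varphi^\top$.

### 2.2. The information matrix

For a block-diagonal $Q\succeq0$, put

$$
A=(I+\varepsilon Q)^{-1},\qquad \Omega=QA,\qquad \xi\mid s,w\sim\mathcal N(\Omega s,\Omega).
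$$

Let $m=\mathbb E[s\mid w,\xi]$ and $V=\operatorname{Cov}(s\mid w,\xi)$. The map $F(Q)=\operatorname{diag}\mathbb E[mm^\top]$ is continuous, increasing and bounded. Let $Q^*=\lim_jF^j(0)$ be its least fixed point.

At $Q=Q^*$ and the limiting $\varepsilon$, define matrices $\gamma_i$ and a self-adjoint map $\mathcal K$ on block-diagonal matrices by

$$
\begin{aligned}
\gamma_i&=\operatorname{diag}\mathbb E\big[m\operatorname{Cov}(s,\varphi_i\mid w,\xi)^\top\big],\\
\mathcal K\,\Xi&=A^{-1}\Xi^\top A^{-1}+\varepsilon Q\,\Xi A^{-1}+\operatorname{diag}\mathbb E\big[mm^\top\Xi V-V\Xi^\top V\big].
\end{aligned}
$$

With $\mathcal K^+$ the Moore–Penrose inverse, the information matrix is

$$
\mathcal I(\theta)_{ij}=\mathbb E\big[\mathbb E[\varphi_i\mid w,\xi]\,\mathbb E[\varphi_j\mid w,\xi]\big]+\langle\gamma_i,\mathcal K^+\gamma_j\rangle. \tag{3}
$$

The first term is the information in a measurement error model in which $(w,\xi)$ is observed for independent subjects and $\Omega$ is known. The second term accounts for the dependence between subjects that arises because the loadings are learned from the same sample.

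### 2.3. Nonlinear PLS components

Fix $\theta$ and a tolerance $\delta>0$. The algorithm has a population step, which does not use the data, and a sample step.

**Population step.** We construct random variables $e=(e_1,\dots,e_j)^\top$ with $\mathbb Eee^\top=I$, starting from $j=0$. Put $c=\mathbb E[se^\top]$. In each block, let $T_\ell$ be the lower Cholesky factor of $I+\varepsilon_\ell c_\ell^\top c_\ell$, and set

$$
\alpha_\ell=c_\ell T_\ell^{-\top},\qquad \zeta_\ell=\alpha_\ell^\top s_\ell+g_\ell .
$$

The $g_\ell$ are independent standard normal vectors, and each step appends one coordinate to them. Let $m_j=\mathbb E[s\mid w,\zeta]$. Let $\delta_j$ be the largest eigenvalue, and $v_j$ a corresponding unit eigenvector, of

$$
\mathbb E(m_j-ce)(m_j-ce)^\top=\mathbb E m_jm_j^\top-cc^\top .
$$

If $\delta_j\le\delta$, stop and put $d=j$. Otherwise put $e_{j+1}=\delta_j^{-1/2}v_j^\top(m_j-ce)$.

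**Sample step.** For $j=1,\dots,d$, we add one column to each of the matrices $M$, $\Psi_\ell$ and $Z_\ell$.

1. Evaluate $e_j$ for every subject, with the existing columns of $Z$ in place of $\zeta$. Orthonormalize this vector against the columns of $M$, and append the result $\mu_j$ to $M$.
2. Orthonormalize $X_\ell^\top\mu_j$ against the columns of $\Psi_\ell$, and append the result $\psi_{\ell j}$ to $\Psi_\ell$.
3. Put $Z_\ell=X_\ell\Psi_\ell-\sqrt{p_\ell}\,MT_\ell^{-\top}$.

For one large dataset and jointly Gaussian $(s,w)$, the functions $e_j$ are linear. The procedure is then a block form of the Golub–Kahan recursion [15] that underlies PLS. In general it is an orthogonalized form of approximate message passing [16, 17].

Let $\mathcal D_\delta$ consist of the observed $w$'s and the products $X_\ell^\top M$ and $X_\ell\Psi_\ell$. Let $\mathcal D$ denote all the data.

**Theorem 2.1.** *Assume (2), (A1) and (A2). Let $\theta_N\to\theta$ and compute the components at $\theta_N$. There are $C,\kappa>0$ such that, for all small $\delta$, we have $d\le C\log(1/\delta)$ for large $N$ and*

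$$
\limsup_{N\to\infty}\ \sup_{|G|\le1}\ \mathbb E\,\big|\,\mathbb E[G\mid\mathcal D]-\mathbb E[G\mid\mathcal D_\delta]\,\big|\le C\delta^{\kappa}.
$$

*Expectations are under $\theta_N$ and uniform loadings. The supremum is over all measurable functions of $S$ and the $w$'s.*

The proof is in Section S5.

### 2.4. Statistical inference

**The score statistic.** Collect in a vector $U=(\Delta,\eta,\chi,n)$ the quantities

$$
\Delta=N^{-1/2}\sum_{\text{subjects}}\varphi(s,w),\qquad \eta_\ell=N^{-1/2}S_\ell^\top(Z_\ell-S_\ell\alpha_\ell),\qquad \chi=S^\top M-\sqrt N c,
$$

and an auxiliary $k\times d$ matrix $n$.

Let $\nu$ be the law under which the rows of $S$ and the entries of $n$ are independent. Each row has the conditional law of $s$ given $(w,\zeta)$, with that subject's row of $Z$ in place of $\zeta$. The entries of $n$ are standard normal. Put

$$
U_0=\mathbb E_\nu U,\qquad \mathcal C_0=\mathbb E\operatorname{Cov}\big\{(\varphi,(s_\ell g_\ell^\top)_\ell,se^\top)\mid w,\zeta\big\}\oplus I .
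$$

Take $Q=\operatorname{diag}(cc^\top)$, with the corresponding $A$ and $\Omega$. In each block put

$$
\omega=\chi+\sqrt\varepsilon\,n,\qquad \dot Q=\chi c^\top+c\chi^\top,\qquad \dot\Omega=\omega\alpha^\top+\alpha\omega^\top .
$$

Define a symmetric matrix $H$ by

$$
\begin{aligned}
\tfrac12U^\top HU=\sum_\ell\Big\{&\langle\eta,\omega\rangle-\tfrac12\langle\omega,\Sigma_0\omega\rangle+\tfrac12\langle\chi,\Omega\chi\rangle\\
&+\varepsilon^{-1}\langle\omega,\chi(T^{-\top}-I)\rangle+\tfrac12\operatorname{tr}(\dot Q\dot\Omega)-\tfrac14\operatorname{tr}\big[(A^{-1}\dot\Omega)^2\big]\Big\}.
\end{aligned}\tag{4}
$$

Finally, put

$$
\bar U=(I-\mathcal C_0H)^{-1}U_0,\qquad \mathcal C=(I-\mathcal C_0H)^{-1}\mathcal C_0 . \tag{5}
$$

The inverse exists for large $N$ by Lemma S3. The score statistic $\Delta^\delta$ is the $\Delta$-part of $\bar U$, and it is invariant. We pair it with the matrix $\mathcal I^\delta=\mathcal I_c-\mathcal C_{\Delta\Delta}$.

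**Asymptotic distribution.**

**Theorem 2.2.** *Assume (2), (A1) and (A2). Let $\Delta_N$ and $\mathcal I_N$ denote $\Delta^\delta$ and $\mathcal I^\delta$ with $\delta=\delta_N\to0$ sufficiently slowly. The sequence $\delta_N$ can be chosen independently of $\theta$. Whenever $\theta_N\to\theta$ and $\beta_N\to\beta$, we have under $P_{N,\theta_N}$*

$$
\log\frac{dP_{N,\theta_N+\beta_N/\sqrt N}}{dP_{N,\theta_N}}=\beta^\top\Delta_N(\theta_N)-\tfrac12\beta^\top\mathcal I(\theta)\beta+o_P(1).
$$

*Moreover, $\Delta_N(\theta_N)\Rightarrow\mathcal N(0,\mathcal I(\theta))$ and $\mathcal I_N(\theta_N)\to\mathcal I(\theta)$, with $\mathcal I$ given by (3).*

The proof is in Section S6.

Call an invariant estimator $\tilde\theta$ a *pilot* if $\sqrt N(\tilde\theta-\theta_N)=O_P(1)$ under every convergent sequence $\theta_N$. Round it to a grid of mesh $N^{-1/2}$ and put

$$
\hat\theta=\tilde\theta+N^{-1/2}\,\mathcal I_N(\tilde\theta)^{-1}\Delta_N(\tilde\theta). \tag{6}
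$$

**Theorem 2.3.** *Assume (2), (A1), (A2) and that a pilot exists. Then $\mathcal I(\theta)\succ0$. Under $\theta_N=\theta+\beta/\sqrt N$ and any loadings,*

$$
\sqrt N(\hat\theta-\theta_N)\Rightarrow\mathcal N(0,\mathcal I(\theta)^{-1}).
$$

*Every estimator $\theta^\dagger$, invariant or not, satisfies for every bowl-shaped loss $\mathcal L$*

$$
\lim_{K\to\infty}\liminf_{N\to\infty}\ \sup_{|\beta|\le K}\ \sup_{O_1,\dots,O_L}\mathbb E\,\mathcal L\big(\sqrt N(\theta^\dagger-\theta_N)\big)\ \ge\ \int\mathcal L\,d\mathcal N(0,\mathcal I(\theta)^{-1}).
$$

*Proof.* If $\mathcal I\beta=0$, Theorem 2.2 shows that $P_{N,\theta}$ and $P_{N,\theta+K\beta/\sqrt N}$ merge in total variation for every $K$. For $\beta\ne0$ this contradicts the existence of a pilot.

Comparing the expansions at $\theta$ and at $\theta+\beta_N/\sqrt N$ gives
$$\Delta_N(\theta+\beta_N/\sqrt N)=\Delta_N(\theta)-\mathcal I\beta+o_P(1).$$
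With arbitrarily high probability the rounded pilot takes one of boundedly many values. Hence $\sqrt N(\hat\theta-\theta)=\mathcal I^{-1}\Delta_N(\theta)+o_P(1)$. Le Cam's third lemma and invariance give the limit law.

The supremum over loadings is at least the risk under $P_{N,\theta_N}$. The local asymptotic minimax theorem [18, Chapters 8 and 9] applies to that risk. ∎

**Unknown noise variance.** Suppose $X_\ell$ is standardized by the root mean square $\hat\sigma$ of its entries. In the units of (2), $\hat\sigma^2=1+O_P(\varepsilon/N)$. Thus $Y=(XX^\top-pI)/\sqrt{Np}$ changes by $O_P(1/N)$ in operator norm. With $\hat T$ the Cholesky factor of $I+\varepsilon M^\top YM$, we have
$$N^{-1/2}Z=YM\hat T^{-\top}+\varepsilon^{-1}M(\hat T^{-\top}-T^{-\top}).$$
This is locally Lipschitz in $(M,Y)$, uniformly in $\varepsilon$. By induction, $Z$, $\sqrt NM$ and $\Delta^\delta$ change by $o_P(1)$. An unknown noise variance therefore costs nothing asymptotically.

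## 3. Application to GLM-PO2PLS

### 3.1. Estimation and tests

Consider (1) with $q$ fixed, $N/p$ convergent and $\sigma_e^2=\sqrt{N/p}$. A constant factor in $\sigma_e^2$ can be removed by rescaling $x$.

Let $\theta$ consist of $\Pi=W^\top W_\perp$ and all parameters other than $W$, $W_\perp$ and $\sigma_e^2$. We use local coordinates in which the signs of the components are fixed. Call $\theta$ *generic* if:

- all variances are positive, and each of $\Sigma_tB$, $\Sigma_{t_\perp}$ and $\Sigma_{u_\perp}$ has distinct diagonal entries;
- $[W\ W_\perp]$ and $[C\ C_\perp]$ have full column rank, and $q>r+r_y$;
- no column of $\Pi$ is zero, a condition that is empty when $r_x=0$.

**Theorem 3.1.** *In this setting, let $\theta$ be generic and let the outcome be normal or Bernoulli. Then (A1) and (A2) hold and a pilot exists, so Theorems 2.1–2.3 apply.*

*The Wald statistics based on (6) for $a=b=0$ and for $a_j=b_j=0$ have null limits $\chi^2_{2r}$ and $\chi^2_2$. Under $(a,b)=(\bar a,\bar b)/\sqrt N$, the first has noncentrality*

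$$
\kappa_z\operatorname{Var}\,\mathbb E\big[t\bar a^\top+h\bar b^\top\mid y,\xi\big], \tag{7}
$$

*where $\kappa_z=\sigma_g^{-2}$ for a normal outcome and $\kappa_z=e^{a_0}/(1+e^{a_0})^2$ for a Bernoulli outcome.*

*Proof.* Model (2) holds with $L=1$, rows $x/\sigma_e$, $w=(y,z)$ and

$$
s^\top=\big(t+t_\perp\Pi^\top,\ t_\perp(I-\Pi^\top\Pi)^{1/2}\big),\qquad O=\big[W\ \ (W_\perp-W\Pi)(I-\Pi^\top\Pi)^{-1/2}\big].
$$

*The conditions.* We have $f(w\mid s)=f(y\mid t)\,\mathbb E[f(z\mid t,h)\mid t,y]$. The second factor is a Gaussian convolution of a log-concave function, evaluated at an affine function of $t$. It is therefore log-concave. Differentiating under the integral gives (A1).

The first factor is Gaussian, with positive definite curvature in $t$. So $\ker J$ corresponds to the span of $W_\perp$. An eigenvector of
$$O\Sigma O^\top=W\Sigma_tW^\top+W_\perp\Sigma_{t_\perp}W_\perp^\top$$
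in that span must be orthogonal to $W$. Any eigenvector with positive eigenvalue that is orthogonal to $W$ is a multiple of a column of $W_\perp$. Genericity excludes this, and (A2) follows.

*Moment estimates.* As in Kong and Valiant [19], average

$$
y_{i_0}^\top\,(x_{i_0}x_{i_1}^\top)\cdots(x_{i_{j-1}}x_{i_j}^\top)\,y_{i_j}
$$

over $i_0<\dots<i_j$. With $\Gamma=\operatorname{Cov}(s,y)$, the mean is $\Gamma^\top(\Sigma+\varepsilon I)^{j-1}\Gamma$.

There are $O(N^{2j+2-j'})$ pairs of index paths sharing $j'\ge1$ indices. Their union is a connected multigraph with cycle rank $j'-1$. In Wick's formula each open chain is bounded, and there are at most $j'-1$ closed chains. Each closed chain contributes $\operatorname{tr}\operatorname{Cov}(x)^i=O(N)$ for some $i\ge2$. The variance of the average is therefore $O(1/N)$. Every $\Gamma^\top\Sigma^j\Gamma$ is thus estimated at rate $N^{-1/2}$.

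*The omic parameters.* By the eigenvector argument above, $\mathcal O=[\Gamma\ \Sigma\Gamma\ \cdots\ \Sigma^{k-1}\Gamma]$ has rank $k$. Hence $\mathcal O^\top\mathcal O$ and $\mathcal O^\top\Sigma\mathcal O$ determine $(\Sigma,\Gamma)$ up to a rotation of $\mathbb R^k$.

The singular value decomposition of $\Gamma$ gives $W_0=O^\top W$, $\Sigma_tB$ and $C$. Next, $\Sigma_t^{-1}=W_0^\top\Sigma^{-1}W_0$. The eigendecomposition of $\Sigma-W_0\Sigma_tW_0^\top$ gives $\Sigma_{t_\perp}$ and $\Pi$. The mean of the $q-r-r_y$ smallest eigenvalues of $\operatorname{Cov}(y)$ is $\sigma_f^2$. The same steps on its leading eigenspace give $\Sigma_u$, $\Sigma_{u_\perp}$, $C_\perp$ and $\Sigma_h=\Sigma_u-B^2\Sigma_t$. All these operations are smooth near a generic point.

*The outcome parameters.* The average of $z_i(x_ix_{i'}^\top)y_{i'}$ over $i\ne i'$ has mean $\mathbb E[zt]\Sigma_tBC^\top$. Its variance is $O(1/N)$ by the Hoeffding decomposition. Together with $\mathbb Ez$ and $\mathbb E[zy]=\mathbb E[zu]C^\top$, this gives $\mathbb E[z(1,t,h)]$.

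For a normal outcome, these moments and $\mathbb Ez^2$ give $a$, $b$ and $\sigma_g^2$. For a Bernoulli outcome, they form the gradient in $(a_0,a,b)$ of $\mathbb E\log(1+e^{a_0+ta^\top+hb^\top})$. This function has a positive definite Hessian, so its gradient has a smooth inverse. The delta method now gives a pilot.

*The tests.* The null limits follow from Theorem 2.3. At $a=b=0$, the outcome is independent of $(s,y)$. The score for $(a,b)$ is then $\mathbb E[(t,h)\mid s,y]$ times a centered function of $z$ with variance $\kappa_z$. Its matrices $\gamma_i$ vanish, and so do its cross terms with the other parameters in (3). This gives (7). ∎

For a Bernoulli outcome, the law of $(s,h)$ given $(w,\zeta)$ is a Gaussian law multiplied by a function of one linear form. The integrals for each subject are therefore one-dimensional for every $r$, whereas [1] uses quadrature in dimension $2r$.

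### 3.2. Orthogonal specific parts

Some versions of (1) constrain certain columns of $W_\perp$ to be orthogonal to $W$. These components can simply be ignored.

**Theorem 3.2.** *Suppose that the model constrains given columns of $\Pi$ to be zero, and is generic after these components are deleted. Compute (6) for the reduced model. Then Theorem 2.3 and the tests in Theorem 3.1 remain valid, with the information matrix of the reduced model.*

*Proof.* Let $s'$ be the deleted components. They are independent of $(s,w)$ and do not change the moments used by the pilot.

Lemmas S2 and S3 do not use the second part of (A2), so they apply to $(s,s')$. The rows of $c$ and $\alpha$ for $s'$ vanish. By the symmetry $s'\mapsto-s'$, both $\mathcal C_0$ and $H$ split into a part for $s$ and a part for $s'$. Thus $\Delta^\delta$ and $\mathcal I^\delta$ are those computed for the reduced model. By the first step of Section S6, the likelihood ratio $\Lambda$ of $\mathcal D_{\delta_N}$ has the expansion of Theorem 2.2.

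Now reveal $s'$ and its loadings in addition to all the data. This gives the reduced model with boundedly many fewer features and a parameter shift of order $1/p$. Its likelihood ratio $\Lambda'$ has the same limit law as $\Lambda$, and $\Lambda$ is a conditional expectation of $\Lambda'$. Therefore
$$\mathbb E\big[(\sqrt\Lambda-\sqrt{\Lambda'})^2/\sqrt\Lambda\big]=2\big(\mathbb E\sqrt\Lambda-\mathbb E\sqrt{\Lambda'}\big)\to0 .$$
By uniform integrability, $\mathbb E|\Lambda-\Lambda'|\to0$. The actual data lie between these two experiments, so Theorem 2.2 holds for them. The rest follows as before. ∎

### 3.3. The gain from integration

Take $r=1$, $r_x=0$, $p/N\to\infty$ and $a=b=0$. Let $J$ be the precision with which $y$ measures $t$. Then

$$
\mathcal I_{aa}=\kappa_zQ^*,\qquad Q^*=\Sigma_t-(\Sigma_t^{-1}+J+Q^*)^{-1}.
$$

At the spectral threshold $\Sigma_t=1$, this gives $Q^*=(\sqrt{J^2+4J}-J)/2$. From $y$ alone the corresponding value is $J/(1+J)$. For $J=0.1$ the two values are $0.270$ and $0.091$. A dataset with no outlying eigenvalue thus nearly triples the information about $a$, with $b$ held fixed. The factor is unbounded as $J\to0$.

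## 4. Discussion

Under (A1) and (A2), formula (3) gives the exact value of each omic dataset for inference at the critical noise level. A few supervised components retain this value, although they do not recover the loadings. For generic GLM-PO2PLS with one large dataset, this gives a complete first-order theory of estimation and testing, including the binary outcome.

Formula (3) can be checked against a known case outside (A2). Take one spike $\Sigma>1$ and no $w$, and use the positive fixed point $Q=(\Sigma^2-1)/(\Sigma+\varepsilon)$. The formula gives $(1-\Sigma^{-2})/\{2(\Sigma+\varepsilon)^2\}$. This is the inverse variance of the estimator based on the largest eigenvalue [3].

The results have several limits. They are asymptotic, the rate of $\delta_N$ is not quantified, and the population expectations in the algorithm are treated as exact. The numbers of components are taken as known, and the conclusions are not uniform as a column of $\Pi$ approaches zero. If all omic datasets are large and the outcome is unrelated to them, (A2) fails. Correlated noise, related subjects and case-control sampling are not covered. These features matter for the Down syndrome data, so we make no claim about that analysis.

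## Supplementary material

Throughout, $\theta_N\to\theta$ is both the true parameter and the one used by the algorithm. We let $N\to\infty$ with $\delta$ small and fixed. Constants $C,\kappa>0$ may change from line to line. They do not depend on $N$ or $\delta$ and are locally uniform in $\theta$. Terms $O_P(\cdot)$ and $o_P(\cdot)$ may depend on $\delta$.

We use standard facts about a density $e^{-\phi}$ with $\nabla^2\phi\succeq V_1^{-1}\succ0$. Its covariance is at most $V_1$, and its centered linear functions are sub-Gaussian with matrix $V_1$. It satisfies the logarithmic Sobolev and Talagrand inequalities with constants $C\|V_1\|$ [20]. A quadratic form in the centered vector, with matrix $\mathcal M$, has sub-exponential fluctuations of scale $C\|V_1\||\mathcal M|$ [21].

In particular,

$$
V\preceq V^+(Q):=(\Sigma^{-1}+J+\Omega)^{-1},\qquad F(Q)\succeq F_G(Q):=\operatorname{diag}(\Sigma-V^+(Q)).
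$$

Also, $m$ and $V$ have bounded derivatives in $\xi$. Conditional means of polynomially bounded functions, and their derivatives in $\xi$ and $\Omega$, are polynomially bounded in $(m,w)$.

Write $Q_j=\operatorname{diag}(cc^\top)$ after $j$ steps and $A_j=A(Q_j)$. The Cholesky factorization gives, block by block,

$$
\begin{gathered}
\alpha\alpha^\top=\Omega=(I-A)/\varepsilon,\qquad cT=A^{-1}\alpha,\qquad \varepsilon c^\top\alpha=T-T^{-\top},\\
T_{jj}^2=1+\varepsilon c_j^\top A_{j-1}c_j,\qquad \alpha_j=A_{j-1}c_j/T_{jj}.
\end{gathered}\tag{8}
$$

Here $c_j$ and $\alpha_j$ are columns. Thus $\alpha\zeta$ is sufficient for $s$ and has the law of $\xi$ at $Q_j$.

### S1. The fixed point

**Lemma S1.**

*(a) We have $Q^*\succ0$, and some $0\preceq Q^-\preceq Q^*$ satisfies $Q^-\prec F_G(Q^-)$.*

*(b) At $Q^*$, put $\tilde V=A^{1/2}VA^{1/2}$ and $\tilde V^+=A^{1/2}V^+A^{1/2}$. The maps $\Phi(P)=\operatorname{diag}\mathbb E[\tilde VP\tilde V]$ and $\Phi^+(P)=\operatorname{diag}(\tilde V^+P\tilde V^+)$ on block-diagonal matrices have norm less than one.*

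*(c) The matrix $Q^*$ is continuous in $(\theta,\varepsilon)$, and $\kappa\delta_j\le|Q^*-Q_j|\le C\delta_j\le Ce^{-\kappa j}$.*

*Proof.* Let $Q\succeq F_G(Q)$, and let $v\in\ker Q$ lie in one block. Then $(\Sigma-V^+)v=0$, which means $(J+\Omega)\Sigma v=0$. Hence $\Sigma$ maps $\ker Q$ onto itself and into $\ker J$. By (A2), $Q\succ0$. With $J'=J+\Omega$,

$$
\Sigma-V^+=V^+J'V^++V^+J'\Sigma J'V^+,\qquad\text{so}\qquad Q\succ\operatorname{diag}(V^+\Omega V^+). \tag{9}
$$

This applies to $Q^*$ and to the least fixed point $Q_G\preceq Q^*$ of $F_G$. The derivative of $F_G$ at $Q_G$ in the direction $Q_G$ is $\operatorname{diag}(V^+AQ_GAV^+)\prec Q_G$. So $Q^-=(1-\kappa)Q_G$ proves (a).

Both maps in (b) are self-adjoint and completely positive. By (9), $\Phi^+(Q^*)\prec Q^*$, so $\|\Phi^+\|<1$. By the Perron–Frobenius theorem, $\Phi$ attains its norm at some $P\succeq0$. For such $P$,
$$\langle P,\Phi P\rangle=\mathbb E|P^{1/2}\tilde VP^{1/2}|^2\le\langle P,\Phi^+P\rangle .$$
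This proves (b).

The derivative of $F$ is $P\mapsto\operatorname{diag}\mathbb E[VAPAV]$, by the Gaussian channel identity $d\,\mathbb EV=-\mathbb E[V\,d\Omega\,V]$ [22]. At $Q^*$ it is similar to $\Phi$, so $I-DF$ is invertible. Nearby parameters therefore have a nearby fixed point, which bounds their least fixed point from above. The iterates $F^j(0)$ bound it from below. This proves continuity.

By Bessel's inequality, $Q_j\preceq Q_{j+1}\preceq F(Q_j)$, so $Q_j\preceq Q^*$ by induction. Moreover,

$$
\operatorname{tr}(Q_{j+1}-Q_j)=\delta_j\ge k^{-1}\operatorname{tr}(F(Q_j)-Q_j)\ge\kappa|Q^*-Q_j| .
$$

The last inequality holds near $Q^*$ because $I-DF$ is invertible. It holds elsewhere by compactness and minimality of $Q^*$. This gives (c). ∎

### S2. The distribution of the components

Put $\hat c=S^\top M/\sqrt N$, $\hat\alpha=\varepsilon^{-1/2}O^\top\Psi$ and $\hat A=I-\varepsilon\hat\alpha\hat\alpha^\top$. Under the true law, define $n$ by
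$$\omega=\chi+\sqrt\varepsilon\,n=\sqrt N(\hat\alpha-\alpha).$$

**Lemma S2.** *The subjects can be given independent copies of $g$ such that $Z$ and $\sqrt NM$ are within $O_P(1)$, in Frobenius norm, of the matrices with rows $\zeta$ and $e$. Moreover, $U$ and $U_0$ are $O_P(1)$.*

*Proof.* We use Gaussian conditioning [16, 17] and induction on $j$. The function $e_j$ is Lipschitz in $\zeta$, and the sample Gram matrix of the ideal $e$'s is $I+O_P(N^{-1/2})$. This gives the claim for $\mu_j$, and $\hat c_j=c_j+O_P(N^{-1/2})$.

Given $S$, $O$, the $w$'s and the earlier steps, the part of $E$ orthogonal to the earlier $\mu$'s and $\psi$'s is still standard normal. The new part of $X^\top\mu_j$ is $\sqrt{\varepsilon p}\,(I-\Psi\Psi^\top)O\hat c_j$ plus fresh noise. Its length $\varrho$ therefore satisfies

$$
\varrho^2=p(1+\varepsilon\hat c_j^\top\hat A_{j-1}\hat c_j)+O_P(\sqrt p),\qquad
\hat\alpha_j=\frac{\sqrt p}{\varrho}\hat A_{j-1}\hat c_j+O_P\big(\sqrt{\varepsilon/N}\big).
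$$

By (8), $\varrho=\sqrt p\,T_{jj}+O_P(1)$. Also $\hat A_{j-1}=A_{j-1}+O_P(\varepsilon/\sqrt N)$ and $A_{j-1}/T_{jj}=I+O(\varepsilon)$. It follows that $\omega_j-\chi_j=O_P(\sqrt\varepsilon)$.

Next, with $M$ now containing $j$ columns,
$$X\psi_j=\varrho\mu_j+(I-MM^\top)(S\hat\alpha_j+\mathbf g_j),$$
where $\mathbf g_j\in\mathbb R^N$ can be taken standard normal and independent of the past. By (8), column $j$ of $\sqrt p\,MT^{-\top}$ is $\sqrt p\,T_{jj}\mu_j-\sqrt NMc^\top\alpha_j$. Subtracting shows that column $j$ of $Z$ is $S\alpha_j+\mathbf g_j+O_P(1)$.

Finally, $\Delta$, $\eta$, $\chi$ and $U_0$ are within $O_P(1)$ of normalized sums of independent centered variables. ∎

**Lemma S3.** *For fixed $\delta$, the matrix $I-\mathcal C_0^{1/2}H\mathcal C_0^{1/2}$ is positive definite, uniformly for large $N$. The bounded-Lipschitz distance between the law of $U$ given $\mathcal D_\delta$ and $\mathcal N(\bar U,\mathcal C)$ tends to zero in probability.*

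*Proof.* The data $\mathcal D_\delta$ reveal the orthogonal projection $X-(I-MM^\top)X(I-\Psi\Psi^\top)$ of each $X$. The adaptive choice of this projection does not affect the likelihood. For uniform $O$ and given $\Psi$, the density of $\hat\alpha$ is proportional to $(\det\hat A)^{(p-d-k_\ell-1)/2}$, where $k_\ell$ is the block size.

Substitute $X\Psi=Z+\sqrt p\,MT^{-\top}$. The posterior density of $(S,\hat\alpha)$ is then proportional to $\prod f(s\mid w)$ times, for each block,

$$
(\det\hat A)^{-(d+k_\ell+1)/2}\exp\big\{\langle Z,S\hat\alpha\rangle-\tfrac12|S\hat\alpha|^2+N\phi(\hat\alpha,\hat c)\big\},
$$

where

$$
\phi=\frac{\langle\hat\alpha,\hat cT^{-\top}\rangle}{\varepsilon}-\frac{|\hat c|^2}{2\varepsilon}+\frac{|\hat c^\top\hat\alpha|^2}{2}+\frac{\log\det(I-\varepsilon\hat\alpha\hat\alpha^\top)}{2\varepsilon^2}.
$$

By (8), the gradient of $\phi$ vanishes at $(\alpha,c)$. Its third derivatives are bounded near that point, uniformly in $\varepsilon$. Expanding to second order turns the exponent into a constant, plus $\langle Z,S\alpha\rangle-\frac12|S\alpha|^2-\frac12|n|^2$, plus the summand of (4). Hence

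$$
\frac{d\,\text{posterior}}{d\nu}\ \propto\ \exp\big\{\tfrac12U^\top HU+o(1)\big\}, \tag{10}
$$

uniformly over bounded $U$ and $|S^\top S/N-\Sigma|\le N^{-1/4}$. The last restriction has probability tending to one under both laws.

By Lemma S2 and Lyapunov's theorem, $U-U_0$ is asymptotically $\mathcal N(0,\mathcal C_0)$ under $\nu$. Pass to a subsequence along which $d$ is constant and $\mathcal C_0$ and $H$ converge.

Suppose the limit of $I-\mathcal C_0^{1/2}H\mathcal C_0^{1/2}$ were not positive definite. The tilted Gaussian measure would have infinite mass. By (10), the posterior mass of every fixed ball would then tend to zero, which contradicts $U=O_P(1)$. So the matrix is positive definite, and completing the square gives (5). Tightness of $U$ removes the restriction to bounded sets. ∎

### S3. The limit of the information

**Lemma S4.** *We have $\limsup_N\|\mathcal C\|\le C$ for all small $\delta$, and*
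$$\lim_{\delta\to0}\limsup_N|\mathcal I^\delta(\theta_N)-\mathcal I(\theta)|=0 .$$

*Proof.* **A uniform bound.** By (8), the entries of $(T^{-\top}-I)/\varepsilon$ are at most $|c_i||c_j|$ in absolute value. Also $|c|^2\le\operatorname{tr}\Sigma$. Hence $\|H\|\le C$. Orthonormality of $e$ and of $g$ gives $\|\mathcal C_0\|\le C$.

Fix a small $\delta'>\delta$. Call the columns produced with tolerance $\delta'$ the head, and the others the tail. We write $\mathrm h$ and $\mathrm t$ for the corresponding coordinates of $(\eta,\chi,n)$. Here "small" means tending to zero with $\delta'$, uniformly in $\delta$. By Lemma S1, the tails of $c$ and $\alpha$ are small. The conditional covariance $V'$ at the end of the head differs from $V$ by a small amount in every moment, and it is independent of the tail of $g$.

Write $\omega g$ for the vector with blocks $\omega_\ell g_\ell$. On tail columns define $\mathcal T$ by
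$$\langle\omega,\mathcal T\lambda\rangle=\mathbb E[(\omega g)^\top V'\lambda e].$$
The matrix $P=\sum_i\Phi^i(I)$ satisfies $\Phi(P)\preceq(1-\kappa)P$. The Cauchy–Schwarz inequality and independence give

$$
\langle\omega,A^{1/2}\mathcal TA^{1/2}\lambda\rangle\le(1-\kappa+\text{small})^{1/2}\,|P^{1/2}\omega|\,|P^{-1/2}\lambda| .
$$

Hence $A^{-1}-\mathcal T$ and its adjoint have bounded inverses.

Up to a small error, $H$ does not couple head and tail, and only the first line of (4) acts on the tail. Suppose $(I-\mathcal C_0H)_{\mathrm{tt}}U=U'$, and put $\lambda=\eta-\Sigma_0\omega+\Omega\chi$. Write $\approx$ for equality up to $C|U'|+\text{small}\cdot|U|$. On the tail $g$ and $\zeta$ differ by a small amount, so the equations read

$$
\eta\approx(\Sigma_0-Q)\omega+\mathcal T\lambda,\qquad \chi\approx\mathcal T^*\omega+O(|\lambda|),\qquad n\approx\sqrt\varepsilon(\eta-\Sigma_0\omega).
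$$

The third equation gives $A^{-1}\lambda\approx\eta-(\Sigma_0-Q)\omega$. By the first, $(A^{-1}-\mathcal T)\lambda\approx0$, so $\lambda\approx0$. Then $\chi\approx A^{-1}\omega$, and the second equation gives $\omega\approx0$. Thus $U\approx0$, which means that $(I-\mathcal C_0H)_{\mathrm{tt}}$ has a bounded inverse.

The head coordinates of $U$ do not depend on $\delta$ and are tight. Lemma S3 therefore gives $\|\mathcal C_{\mathrm{hh}}\|\le C$, and likewise $\|\mathcal C_{\Delta\Delta}\|\le C$. Since $\mathcal C\succeq0$, we have $\|\mathcal C_{\mathrm{ht}}\|\le C\|\mathcal C_{\mathrm{tt}}\|^{1/2}$. The identity $(I-\mathcal C_0H)\mathcal C=\mathcal C_0$ now gives $\|\mathcal C_{\mathrm{tt}}\|\le C+C\|\mathcal C_{\mathrm{tt}}\|^{1/2}$. This proves the first claim.

**The linear system.** Fix a coordinate $i$ of the score. From now on, $(\eta,\chi,n)$ denotes the corresponding column of $\mathcal C$, which is bounded. Let $\lambda$ be the $\chi$-part of $H$ applied to this column. Its $\eta$-part is $\omega$. Put

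$$
\tilde\varphi=\varphi_i+s^\top(\omega g+\lambda e),\qquad \rho=\operatorname{Cov}(s,\tilde\varphi\mid w,\zeta),\qquad \Xi=\operatorname{diag}(\omega\alpha^\top).
$$

The identity $\mathcal C=\mathcal C_0+\mathcal C_0H\mathcal C$ says that

$$
\eta_\ell=\mathbb E\operatorname{Cov}(s_\ell g_\ell^\top,\tilde\varphi\mid w,\zeta),\qquad \chi=\mathbb E[\rho e^\top],\qquad (\mathcal C_{\Delta\Delta})_{i'i}=\mathbb E\operatorname{Cov}(\varphi_{i'},\tilde\varphi\mid w,\zeta).
$$

It also says that (4) minus $\frac12|n|^2$ is stationary in $n$. Differentiating in $\chi$ and $\omega$ gives, in each block,

$$
\begin{aligned}
\lambda&=\varepsilon^{-1}(\omega T^{-1}-A\chi)+\dot\Omega c,\\
0&=\eta-\Sigma_0\omega+\varepsilon^{-1}(\chi T^{-\top}-\omega)+\dot Q\alpha-A^{-1}\dot\Omega A^{-1}\alpha .
\end{aligned}
$$

By (8), these equations are equivalent to

$$
\chi=A^{-1}(\omega T^\top+\varepsilon\Xi^\top c-\varepsilon\lambda),\qquad
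\eta=(\Sigma_0-Q)\omega-c\chi^\top\alpha+A^{-1}\lambda T. \tag{11}
$$

Gaussian integration by parts in $g$, with $(s,w)$ fixed, gives a second expression:

$$
\eta=\operatorname{diag}(\mathbb EV)\,\omega-\operatorname{diag}\mathbb E[m\rho^\top]\,\alpha+\mathcal T'\lambda,\qquad
(\mathcal T'\lambda)_{\ell j}=\mathbb E\Big[V\frac{\partial(\lambda e)}{\partial\zeta_{\ell j}}\Big]_\ell .
$$

Since $\mathbb E|m-ce|^2\le k\delta$, comparison with (11) yields

$$
A^{-1}\lambda T=\mathcal T'\lambda+O(\sqrt\delta). \tag{12}
$$

Column $j$ of $\mathcal T'\lambda$ involves only later columns of $\lambda$, because $e_{j'}$ depends only on the first $j'-1$ coordinates of each $\zeta_\ell$. Another integration by parts writes this column as
$$\mathbb E[V\lambda e\,g_{\ell j}]_\ell-\mathbb E[(\partial V/\partial\zeta_{\ell j})\lambda e]_\ell,\qquad |\partial V/\partial\zeta_{\ell j}|\le C|\alpha_j| .$$
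So $\mathcal T'$ is bounded, and on the tail it differs from $\mathcal T$ by a small amount. The tail of (12) therefore gives $\lambda=O(\sqrt\delta)$ on the tail. Back-substitution through the boundedly many head columns gives $|\lambda|=O(\sqrt\delta)$.

**The limit.** The first equation in (11) now gives

$$
\operatorname{diag}(c\chi^\top)=A^{-1}\Xi^\top A^{-1}+\varepsilon Q\,\Xi A^{-1}+O(\sqrt\delta).
$$

Up to $O(\sqrt\delta)$, the left side also equals

$$
\gamma_i+\operatorname{diag}\mathbb E\big[(s^\top\omega g)\,m(s-m)^\top\big]=\gamma_i+\operatorname{diag}\mathbb E\big[V\Xi^\top V-mm^\top\Xi V\big],
$$

by integration by parts. Hence $\mathcal K\,\Xi=\gamma_i+O(\sqrt\delta)$, where $\mathcal K$ and $\gamma_i$ are evaluated at $Q_d$. In the same way,
$$\mathbb E\operatorname{Cov}(\varphi_{i'},s^\top\omega g\mid w,\zeta)=-\langle\gamma_{i'},\Xi\rangle .$$
Thus $\mathcal I^\delta_{i'i}$ equals the first term of (3), evaluated at $Q_d$, plus $\langle\gamma_{i'},\Xi\rangle+O(\sqrt\delta)$.

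Let $N\to\infty$ and then $\delta\to0$. Every limit point of the bounded matrices $\Xi$ solves $\mathcal K\,\Xi=\gamma_i$ at $Q^*$. So every $\gamma_i$ is in the range of the self-adjoint map $\mathcal K$, and $\langle\gamma_{i'},\Xi\rangle=\langle\gamma_{i'},\mathcal K^+\gamma_i\rangle$. ∎

### S4. An operator bound

At $Q^*$, put $\bar V=\Sigma_0-Q^*$ and $A_\tau=(A^{-1}+\tau\varepsilon\bar V)^{-1}$. Let $a_\ell$ be block $\ell$ of $\tau A_\tau$, padded with zeros.

**Lemma S5.** *Let $Y_\ell=(E_\ell E_\ell^\top-p_\ell I)/\sqrt{Np_\ell}$. For large $N$, with probability at least $1-e^{-\kappa N}$, we have $\|Y_\ell\|\le C$ and, for all $\tau\in[0,1]$,*

$$
(\Sigma^{-1}+J+\Omega+\tau^2A\bar VA_\tau)\otimes I-\sum_\ell a_\ell\otimes Y_\ell\ \succeq\ \kappa I. \tag{13}
$$

*Proof.* Independent GOE matrices and bounded deterministic matrices are strongly asymptotically free. That is, the spectrum of a self-adjoint polynomial in them eventually lies in any neighborhood of the spectrum of its free counterpart [23, Section 4.2]. This extends to matrix coefficients [24].

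If $\varepsilon_\ell$ has a positive limit, $E_\ell$ is a corner of a scaled GOE matrix. If $\varepsilon_\ell\to0$, use the Bartlett decomposition $EE^\top=(\sqrt pI+\mathsf L)(\sqrt pI+\mathsf L)^\top$. Here $\|\mathsf L\|=O_P(\sqrt N)$, the entries below the diagonal are standard normal, and the diagonal is $o_P(\sqrt N)$. Thus $Y_\ell$ is within $o_P(1)$ of a GOE matrix.

In both cases the free limit of $Y_\ell$ is $l_\ell+l_\ell^*+\varepsilon_\ell l_\ell l_\ell^*$. The creation operators satisfy $l_\ell^*l_\ell=1$ and $\sum_\ell l_\ell l_\ell^*\preceq1$. Following Lehner [25], we complete squares. If $V_1^{-1}\succ\varepsilon_\ell a_\ell$ for all $\ell$, then

$$
\sum_\ell a_\ell\otimes(l_\ell+l_\ell^*+\varepsilon_\ell l_\ell l_\ell^*)\preceq\Big[V_1^{-1}+\sum_\ell a_\ell(V_1^{-1}-\varepsilon_\ell a_\ell)^{-1}a_\ell\Big]\otimes1 .
$$

Choose $V_1=V^+(Q^-)$. Put $Q'=F_G(Q^-)$ and $Q_\tau=(1-\tau)Q^*+\tau Q'$, so that $Q^-\prec Q'\preceq Q_\tau\preceq Q^*$. The required condition holds because $A_\tau^{-1}-\tau\varepsilon\operatorname{diag}V_1=I+\varepsilon Q_\tau\succ0$.

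By the Woodbury identity, the last sum equals $\tau^2A\bar VA_\tau+\tau\{\Omega(Q^*)-\Omega(Q_\tau)\}$. The free limit of the left side of (13) is therefore at least

$$
(1-\tau)\Omega(Q^*)+\tau\Omega(Q_\tau)-\Omega(Q^-)\succeq\Omega(Q')-\Omega(Q^-)\succ0 .
$$

On the convex set $\|E_\ell\|\le\sqrt{p_\ell}+2\sqrt N$, the matrices $Y_\ell$ are $C/\sqrt N$-Lipschitz in $E_\ell$. Gaussian concentration and a finite net in $\tau$ give the probability bound. ∎

### S5. Proof of Theorem 2.1

The bound on $d$ is Lemma S1(c). For the main bound, we reveal the deflated data gradually, as in stochastic localization [26]. We show that the posterior mean of $G$ hardly moves. We condition on $\mathcal D_\delta$ throughout and discard values of it whose probability tends to zero.

**Step 1: a reference model.** Use orthonormal bases for the complements of $M$ and $\Psi_\ell$, and let $S_\perp$ be the projection of $S$. The unrevealed part of each block is
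$$\varepsilon^{-1/2}S_\perp\hat A^{1/2}\tilde O^\top+\tilde E .$$
Here $\tilde E$ is standard normal, $\tilde O$ is uniform, and both are independent of $(S,n)$. Write $\tilde O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ now has independent $\mathcal N(0,1/(p-d))$ entries.

Put $K=\delta^{-\kappa_0}$, with $\kappa_0>0$ chosen below. Let $\mathbb P'$ be the posterior law conditioned on

$$
|U-\bar U|^2\le K,\qquad p|\Gamma^\top\Gamma-I|^2\le K,\qquad |S^\top S/N-\Sigma|\le N^{-1/4}. \tag{14}
$$

By Lemmas S3 and S4, this changes the law by at most $Cd/K+o(1)$ in total variation.

Tilt $\nu$ by $\exp(\bar U^\top HU)$ to obtain another product law $\bar\nu$. The tilt changes the Hessians by $O_P(N^{-1/2})$ and the mean of $S$ by $O_P(1)$. Under $\bar\nu$, the vector $U-\bar U$ is asymptotically $\mathcal N(0,\mathcal C_0)$, so (14) has probability at least $1/2$. By (10), the density of $(S,n,\Gamma)$ under $\mathbb P'$, relative to $\bar\nu$ and the Gaussian law of $\Gamma$, is at most $e^{CK}$.

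Let $\bar A$ be the value of $\hat A$ at $U=\bar U$, and put $\check S=S_\perp\bar A^{1/2}$. On (14), the signal in each block is

$$
D=\varepsilon^{-1/2}\check S\,(I+\varepsilon\Upsilon/\sqrt N)\,\Gamma^\top,\qquad|\Upsilon|^2\le CK .
$$

For $\tau\in[0,1]$, let $X_\tau$ be $\tau D$ plus a matrix Brownian motion at time $\tau$. Define a reference law $\mathbb P_0$ in which $(S,n)\sim\bar\nu$, the matrix $\Gamma$ is Gaussian, and the signal is $D_0=\varepsilon^{-1/2}\check S\Gamma^\top$. Since $|D-D_0|^2\le CK$ on (14), the Cauchy–Schwarz inequality gives

$$
\mathbb P'(\cdot)\le e^{CK}\,\mathbb P_0(\cdot)^{1/2}. \tag{15}
$$

Call a random variable *tame* if, under $\mathbb P_0$, its absolute value exceeds $v$ with probability at most $C\exp(-v^\kappa/C)$ for all $v>0$, uniformly in $N$, $\delta$ and $\tau$. Sums, products and conditional expectations of tame variables are tame. By (15), a tame variable has second moment at most $CK^C$ under $\mathbb P'$.

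Put $\mathsf G=\check S^\top\check S/N$ and $\mathsf G_0=\mathbb E_0\mathsf G$. By the stopping rule and Lemma S2,

$$
|\mathbb E_0\check S|^2\le C\delta N,\qquad \mathsf G_0=A^{1/2}(\mathbb EV)A^{1/2}+O(\delta)+o(1). \tag{16}
$$

The variables $\sqrt N|\mathsf G-\mathsf G_0|$ and $\sqrt p\,|\Gamma^\top\Gamma-I|$ are tame.

**Step 2: a second moment bound.** Fix $\tau>0$. Let $\mathcal A$ be the event that $|\mathsf G-\mathsf G_0|$ and all $|\Gamma^\top\Gamma-I|$ are at most a small constant $\kappa_1$. Its complement has $\mathbb P_0$-probability at most $e^{-\kappa N}$.

For an independent copy $(S',\Gamma')$, put $R=\operatorname{diag}(\check S^\top\check S')/N$. Under pure noise, the product of the likelihood ratios of the two signals has mean $\exp(\tau\langle D_0,D_0'\rangle)$. On $\mathcal A$, its average over $\Gamma'$ is at most $\exp\{(1+2\kappa_1)N|R|^2/2\}$.

Given $S$ in $\mathcal A$, the mean of $R$ is $O(\sqrt\delta)$ by (16). For block-diagonal $\Xi$, the variable $\sqrt N\langle\Xi,R\rangle$ is sub-Gaussian, with variance proxy at most
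$$\langle\Xi,\Phi^+\Xi\rangle+C(\kappa_1+\delta)|\Xi|^2 .$$
By Lemma S1(b), for small $\kappa_1$ and $\delta$,

$$
\mathbb E_0\big[1_{\mathcal A}\exp\{(1+3\kappa_1)N|R|^2/2\}\big]\le Ce^{C\delta N}. \tag{17}
$$

This has two consequences. First, an event of probability $e^{-\kappa N}$ under pure noise has exponentially small $\mathbb P_0$-probability when $\delta$ is small. This follows from the Cauchy–Schwarz inequality. Hence Lemma S5 also holds under $\mathbb P_0$ for
$$Y=(X_\tau X_\tau^\top/\tau-pI)/\sqrt{Np}.$$
Removing $d$ rows and columns does not affect that lemma.

Second, let $\nu_\tau$ be the $\mathbb P_0$-posterior of $(S,\Gamma)$ given $X_\tau$. The marginal likelihood ratio of $X_\tau$ against pure noise is below $e^{-\delta N}$ with $\mathbb P_0$-probability at most $e^{-\delta N}$. By (17), two draws from $\nu_\tau$ have $|R|^2>C'\delta$ with probability at most

$$
2e^{-\kappa N}+e^{-\delta N}+Ce^{(1+C-\kappa_1C'/2)\delta N}.
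$$

Take $C'$ large. The posterior mean of $\operatorname{tr}R$ is $|\mathbb E_{\nu_\tau}\check S|^2/N$. Outside an event of exponentially small probability, we therefore have

$$
|\mathbb E_{\nu_\tau}\check S|\le C\delta^{1/4}\sqrt N. \tag{18}
$$

**Step 3: comparison with a log-concave law.** The log density of $\nu_\tau$ contains the quartic term $-\tau|D_0|^2/2$. We linearize it by defining $\pi_\tau\propto e^{\mathcal R}\nu_\tau$, where

$$
\mathcal R=\frac\tau2\sum_\ell\sqrt{Np_\ell}\,\operatorname{tr}\big[(\mathsf G-\mathsf G_0)_{\ell\ell}(\Gamma_\ell^\top\Gamma_\ell-I)\big].
$$

In each block put $\Lambda=\{(1-d/p)I+\tau\varepsilon(\mathsf G_0)_{\ell\ell}\}^{-1}$. Under $\pi_\tau$,

$$
\Gamma=\frac{X_\tau^\top\check S\Lambda}{p\sqrt\varepsilon}+\frac{\Gamma_0\Lambda^{1/2}}{\sqrt p}, \tag{19}
$$

with $\Gamma_0$ standard normal and independent of $S$. The law of $S$ is $\bar\nu$ multiplied, for each block, by

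$$
\exp\Big\{\frac\tau2\operatorname{tr}\big[\Lambda\check S^\top Y\check S-\varepsilon^{-1}(I-\Lambda)\check S^\top\check S\big]\Big\}.
$$

By (16), on the complement of $M$ the Hessian of its potential is bounded below by the left side of (13), up to $O(\delta)+o(1)$. On the span of $M$, the lower bound for $\bar\nu$ is unchanged. So on the event of Lemma S5, $\pi_\tau$ is $\kappa$-strongly log-concave in $(S,\Gamma_0)$.

In these coordinates, (19) gives

$$
|\nabla\mathcal R|\le C\sum_\ell\Big\{\varepsilon^{-1}|\check S|\,|\Gamma^\top\Gamma-I|+|\mathsf G-\mathsf G_0|\big(\sqrt N|\Gamma|+\sqrt\varepsilon\,|X_\tau\Gamma|\big)\Big\}.
$$

This bound is tame, because the noise in $X_\tau$ is independent of $\Gamma$ under $\mathbb P_0$. The variable $\mathcal R$ is tame as well. The logarithmic Sobolev inequality gives $\mathrm{KL}(\nu_\tau\|\pi_\tau)\le C\,\mathbb E_{\nu_\tau}|\nabla\mathcal R|^2$. On the event of Lemma S5, it follows that

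$$
\log\frac{d\nu_\tau}{d\pi_\tau}=-\mathcal R+\mathbb E_{\nu_\tau}\mathcal R+\mathrm{KL}(\nu_\tau\|\pi_\tau)\quad\text{is tame}. \tag{20}
$$

Call $X_\tau$ *good* if the event of Lemma S5 holds, (18) holds, and $\mathrm{KL}(\nu_\tau\|\pi_\tau)\le\sqrt\delta N$. The complement has probability smaller than every power of $1/N$. For good $X_\tau$, Talagrand's inequality extends (18) to $\pi_\tau$.

**Step 4: the posterior mean hardly moves.** Let $\Theta=(\Theta_\ell)$ be any function of $X_\tau$ with $|\Theta|\le1$. For columns $\check S_i$ and $\Gamma_j$ in one block, put
$$\mathcal W_{ij}=\varepsilon^{-1/2}\check S_i^\top\Theta\,\Gamma_j .$$

Let $X_\tau$ be good, so that $\|X_\tau\|\le C\sqrt p$. By (19), $\mathcal W_{ij}$ is a quadratic form in $(\check S,\Gamma_0)$ whose matrix has Frobenius norm at most
$$C\big\{\|X_\tau\|/(\varepsilon p)+(\varepsilon p)^{-1/2}\big\}\le C/\sqrt N .$$
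Under $\pi_\tau$, the vector $(\check S,\Gamma_0)$ has a mean of norm at most $C\delta^{1/4}\sqrt N$. Hence $\mathcal W_{ij}$ has sub-exponential fluctuations of scale $C\delta^{1/4}$ under $\pi_\tau$. Its mean $\bar{\mathcal W}_{ij}$ is at most $C\sqrt{\delta N}+C$ in absolute value.

Split the tail probability under $\nu_\tau$ according to the size of (20). This shows that $\delta^{-1/4}(\mathcal W_{ij}-\bar{\mathcal W}_{ij})$ is tame on the good event.

Off the good event, $\mathcal W_{ij}/\sqrt N$ is still tame. Indeed, under $\mathbb P_0$ and given $(S,X_\tau)$, the matrix $\Gamma$ is Gaussian with covariance at most $C/p$ and mean of norm at most $C\|X_\tau\||\check S|/(p\sqrt\varepsilon)$. By (15), this event contributes $o(1)$ below.

We have $\langle\Theta,D\rangle=\sum_{\ell,i,j}(I+\varepsilon\Upsilon/\sqrt N)_{ij}\mathcal W_{ij}$. Subtract $\sum_{\ell,i}\bar{\mathcal W}_{ii}$ on the good event and use (15). Uniformly in $\tau$ and $\Theta$,

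$$
\mathbb E'\operatorname{Var}'(\langle\Theta,D\rangle\mid X_\tau)\le C\sqrt\delta\,K^C+o(1).
$$

For $|G|\le1$, choose $\Theta$ in the direction of $\operatorname{Cov}'(G,D\mid X_\tau)$. The filtering equation [27] and Itô's isometry give

$$
\operatorname{Var}'\mathbb E'[G\mid X_1]=\int_0^1\mathbb E'\big|\operatorname{Cov}'(G,D\mid X_\tau)\big|^2d\tau\le C\sqrt\delta\,K^C+o(1).
$$

After removing the conditioning on (14), the quantity in the theorem is at most $Cd/K+C\delta^{1/4}K^C$. A small $\kappa_0$ completes the proof. ∎

### S6. Proof of Theorem 2.2

The law of the $X_\ell$ given $S$ does not depend on $\theta$. As in Le Cam and Yang's treatment of information loss [28], the observed likelihood ratio is therefore $\mathbb E[\Lambda_N\mid\mathcal D]$, where $\Lambda_N$ is the likelihood ratio of the $N$ pairs $(s,w)$. By (A1),

$$
\log\Lambda_N=\beta^\top\Delta-\tfrac12\beta^\top\mathcal I_c\beta+o_P(1),\qquad \Delta\Rightarrow\mathcal N(0,\mathcal I_c).
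$$

The limit of $\Lambda_N$ has mean one, so $\Lambda_N$ is uniformly integrable.

First fix $\delta$. By Lemma S3, $\Delta-\Delta^\delta$ is asymptotically $\mathcal N(0,\mathcal C_{\Delta\Delta})$ and independent of $\mathcal D_\delta$. Dividing characteristic functions shows that $\Delta^\delta$ is asymptotically $\mathcal N(0,\mathcal I^\delta)$. Truncating $\Lambda_N$ and using uniform integrability gives

$$
\mathbb E[\Lambda_N\mid\mathcal D_\delta]=\exp\big(\beta^\top\Delta^\delta-\tfrac12\beta^\top\mathcal I^\delta\beta\big)+o_P(1).
$$

Next apply Theorem 2.1 to truncations of $\Lambda_N$. This gives

$$
\lim_{\delta\to0}\limsup_N\mathbb E\big|\mathbb E[\Lambda_N\mid\mathcal D]-\mathbb E[\Lambda_N\mid\mathcal D_\delta]\big|=0 .
$$

Lemma S4 gives $\mathcal I^\delta\to\mathcal I$. These statements hold along all convergent sequences $(\theta_N,\beta_N)$, with locally uniform constants, and hence uniformly on compact sets. A diagonal argument over an increasing sequence of compact sets gives $\delta_N$. ∎
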